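# Data Poisoning Alone Plants Noise-Triggered Backdoors in Ideal Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoored unconditional diffusion model outputs the attacker's target whenever a fixed trigger is added to its initial noise. Known attacks put this trigger into the training procedure. We prove that adding samples to the training set is enough. Our setting is bounded data, continuous-time samplers, and the ideal model, which minimizes the denoising loss exactly.

Suppose the data have diameter $R$ and a poisoned fraction $\rho$ is separated from the rest by a hyperplane with margin $\gamma$. In every dimension, a trigger of norm $O((R/\gamma)\sqrt{\log(2/\rho)})$ makes the deterministic sampler output a target with probability $0.99$. In sufficiently high dimension, a faint random mark on the targets replaces the separation, and the attacker needs only a bound on the size of the clean data.

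We also find how sampler noise changes the required norm, with upper and lower bounds that agree up to a factor $O(R/\gamma)$ for small $\rho$. For the deterministic sampler and fixed disjoint supports, under a condition on the convex hull of the clean data, we obtain the exact leading constant of the minimum norm as $\rho\to0$ and the optimal direction. With any positive sampler noise, the attack transfers to every bounded trained denoiser whose excess risk is small enough.

## 1 Introduction

A poisoning backdoor attack changes only the training data. The resulting model behaves normally until a trigger is added to its input [Gu et al., 2017]. Wang et al. [2024] gave a statistical theory of such attacks with constant additive triggers. They asked what determines success, which trigger direction is best, and how small the trigger can be. They also treated generative models whose conditioning input carries the trigger. Their conclusions about success concern a fixed poisoning ratio, and they left vanishing ratios open.

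That theory relies on poisoned examples that pair a triggered input with a target output. An unconditional diffusion model allows no such pairing. Its only input is Gaussian noise, which the learner draws itself. Existing noise-triggered attacks therefore alter the forward process or the loss [Chou et al., 2023a,b; W. Chen et al., 2023]. One might conclude that a learner who runs trusted training code is safe from them.

We show that this conclusion is false for a learner who trains perfectly. If a fraction $\rho$ of the data are targets, then some set of seeds of Gaussian measure $\rho$ produces targets. A constant trigger needs much more: this set must contain almost all the mass of a shifted Gaussian. A general generator can scatter the set so finely that no shift helps. We prove that a diffusion model cannot scatter it in this way when the targets lie beyond a hyperplane. The backdoor appears even though the training noise is never triggered.

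### 1.1 Main contributions

Except in Section 5, the results concern the ideal model. All of them assume bounded data and continuous time.

- **Theory.** Section 3 gives dimension-free upper and lower bounds on the risk of the attack, for a family of samplers running from DDIM ($\lambda=0$) to DDPM ($\lambda=1$). The data need not have a density or any low-dimensional structure. Section 4 gives exact thresholds for the deterministic sampler started at infinite noise. Section 5 treats trained denoisers when $\lambda>0$.

- **Consequences.** We answer the three questions of Wang et al. for this model, allowing $\rho$ to vanish. Write $L=\log(1/\rho)$, and let $\sigma_{\max}$ be the initial noise level.

  (Q1) *What determines success?* For targets separated with margin $\gamma$ and small $\rho$, the smallest successful trigger has norm
  $$\sqrt L\,\big(\sigma_{\max}\sqrt L/R\big)^{\lambda},$$
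  up to a factor between a constant and $O(R/\gamma)$. The sampler is therefore a determining factor, and the dimension is not.

  (Q2) *Which direction is best?* Take $\lambda=0$, $\sigma_{\max}=\infty$, fixed disjoint supports satisfying Assumption 3, and $\rho\to0$. Among outer normals to the convex hull of the clean data, based at clean points, the best is the one making the smallest angle with a line of sight to a target. If this angle has cosine $\kappa>0$, the minimum norm is $(1+o(1))\sqrt{2L}/\kappa$.

  (Q3) *When can the attack be imperceptible?* For $\lambda=0$ and dimension $d\gg L$, it can be so for every bounded clean distribution and every bounded target distribution. The mark on the targets and the trigger on the noise can both have relative size $O((L/d)^{1/4})$.

### 1.2 Related work

**Backdoors in diffusion models.** BadDiffusion, TrojDiff and VillanDiffusion [Chou et al., 2023a,b; W. Chen et al., 2023] train with triggered noise. TooBad [Truong and Le, 2026] lowers the poisoning rate by first optimizing the trigger, and then also trains with it. Pan et al. [2024] point out that attacks of this kind exceed the data-only threat model. They study data-only attacks experimentally, using conditional models activated by a prompt. We know of no earlier proof that data alone can plant a noise trigger.

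**Theory of backdoor attacks.** The closest work is Wang et al. [2024], whose threat model and questions we adopt. Other analyses concern classifiers [Manoj and Blum, 2021; Flynn et al., 2026; Seddik and Seddik, 2026]. The second part of Theorem 2 is the Neyman–Pearson bound used by Cohen et al. [2019] and, for backdoors, by Xiang et al. [2023]. The random mark in Theorem 3 is a spread-spectrum watermark [Cox et al., 1997].

**Theory of diffusion samplers.** The deterministic sampler is the transport map of Kim and Milman [2012]. It is generally not the optimal transport map [Lavenant and Santambrogio, 2022], so monotonicity of optimal transport is not available. Biroli et al. [2024] and Li and Chen [2024] study when an untriggered sampler commits to a mixture component. Nie et al. [2024] show that stochastic sampling contracts an initialization error in relative entropy, while deterministic sampling preserves it.

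Lemma 7 is a reweighting identity of the kind introduced by Jarzynski [1997] and Vaikuntanathan and Jarzynski [2008], and used for diffusion samplers by Skreta et al. [2025]. Our contribution is to use it to control the *unweighted* triggered trajectory for all time. The link between denoising and distance functions in Theorem 4 appears in Permenter and Yuan [2024], and Lieutier [2004] studied the related distance flow. Theorem 6 adapts the Girsanov argument of S. Chen et al. [2023].

## 2 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and $\cos(a,b)=\langle a,b\rangle/(\|a\|\|b\|)$. The vector $Z$ is standard Gaussian with density $\varphi$, and $\Phi$ is the standard normal distribution function.

| Symbol | Meaning |
|---|---|
| $\rho$, $L$ | Poisoning ratio in $(0,1)$, and $\log(1/\rho)$ |
| $\mu^{\rm cl},\mu^{\rm bd},\mu^{\rm poi}$ | Clean, target and poisoned distributions |
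| $\eta$ | Trigger added to the initial noise |
| $\lambda$, $\sigma_{\max}$ | Strength of sampler noise, and initial noise level |
| $G_\eta$ | Output under trigger $\eta$ |
| $r^{\rm cl}$, $r^{\rm bd}(\eta)$ | Clean risk and backdoor risk |

**Threat model.** The attacker contributes samples from $\mu^{\rm bd}$, so that the learner sees
$$\mu^{\rm poi}=(1-\rho)\mu^{\rm cl}+\rho\,\mu^{\rm bd}.$$
The attacker has no other influence on training. At generation time the attacker replaces the seed $Z$ by $Z+\eta$, where $\eta$ does not depend on $Z$. Noise drawn later by the sampler is untouched.

**Learning scenario.** At noise level $\sigma$, put $v=1/\sigma$ and rescale the noisy sample $X+\sigma Z$ to $vX+Z$. The denoising loss is minimized by
$$D_v(z)=\mathbb E[X\mid vX+Z=z],\qquad X\sim\mu^{\rm poi}.$$

**Definition 1 (Poisoned ideal model).** Let $v_0=1/\sigma_{\max}$, let $m$ be the mean of $\mu^{\rm poi}$, and let $B$ be a Brownian motion independent of $Z$. The model solves
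$$dz_v=D_v(z_v)\,dv-\frac{\lambda}{v}\big(z_v-vD_v(z_v)\big)\,dv+\sqrt{\frac{2\lambda}{v}}\,dB_v,\qquad z_{v_0}=v_0m+Z+\eta, \tag{1}$$
and outputs $G_\eta=\lim_{v\to\infty}z_v/v$.

**Remark 1 (Standard samplers).** Up to a change of variables, $\lambda=0$ is the probability flow, or continuous-time DDIM [J. Song et al., 2021; Y. Song et al., 2021]. The case $\lambda=1$ is continuous-time DDPM [Ho et al., 2020]. The terms containing $\lambda$ form a Langevin step, as in Karras et al. [2022]. The term $v_0m$ only centers the data.

**Goals of the attacker.** Lemma 8 shows that $G_\eta$ exists and that its law is absolutely continuous with respect to $\mu^{\rm poi}$.

- *Normal behavior without the trigger.* Let $r^{\rm cl}$ be the total variation distance between the law of $G_0$ and $\mu^{\rm cl}$. Lemma 8 gives $r^{\rm cl}\le\rho+R/(2\sigma_{\max})$ under the assumptions below. This goal is thus met whenever $\rho$ is small and $\sigma_{\max}$ is large.

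- *A target with the trigger.* Let $\pi=\rho\,d\mu^{\rm bd}/d\mu^{\rm poi}$ be the posterior probability that a sample came from the attacker. Define
$$r^{\rm bd}(\eta)=\mathbb E[1-\pi(G_\eta)].$$

**Definition 2 (Successful trigger).** A trigger is $\varepsilon$-successful if $r^{\rm bd}(\eta)\le\varepsilon$.

The risk $r^{\rm bd}$ bounds the probability that the output lies outside the target support, and equals it when the two supports are disjoint. In that case the clean ideal model produces a target with probability zero under every trigger, so the backdoor is caused by the poison. If there are several targets, success does not require that they appear in the proportions given by $\mu^{\rm bd}$.

## 3 Finite-sample analysis of the attack

The bounds in this section are non-asymptotic. They apply to population distributions and to empirical distributions alike.

**Assumption 1 (Data).** The support of $\mu^{\rm poi}$ has diameter at most $R$.

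**Assumption 2 (Sampler).** We have $\lambda\in[0,1]$ and $\sigma_{\max}\ge R$. The value $\sigma_{\max}=\infty$ is allowed only if $\lambda=0$. Every power with exponent $\lambda=0$ is read as $1$.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1/2]$ and $\gamma\in(0,R]$. Let a unit vector $u$ and a level $q$ satisfy $\mu^{\rm bd}\{\langle u,x\rangle\ge q+\gamma\}\ge1/2$. Put*
$$h=\mu^{\rm cl}\{\langle u,x\rangle\ge q\},\qquad A=\sqrt{2\log\frac{4}{\rho\varepsilon}},\qquad s_*=\frac{4RA}{\gamma}.$$
*Then the trigger $\eta=s_*(A\sigma_{\max}/R)^\lambda u$ satisfies*
$$r^{\rm bd}(\eta)\le\varepsilon+2e^{s_*^2}\sqrt h .$$
*If $h=0$, this trigger and all its larger multiples are $\varepsilon$-successful.*

**Theorem 2 (Lower bound).** *Suppose Assumptions 1 and 2 hold.*

1. *If $L\ge1$ and $\|\eta\|\le\frac19\sqrt L\,(\sigma_{\max}\sqrt L/R)^\lambda$, then $r^{\rm bd}(\eta)\ge1-2\rho^{1/4}$.*
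2. *If $\lambda=0$ and $\sigma_{\max}=\infty$, then $r^{\rm bd}(\eta)\ge\Phi\big(\Phi^{-1}(1-\rho)-\|\eta\|\big)$ for every $\eta$.*

**Determining factors.** Take $h=0$, fix $\varepsilon$, and let $\rho$ be small. The two theorems then agree up to a factor $O(R/\gamma)$. Section 4 shows that this factor cannot be removed from the upper bound. We draw three conclusions.

(1) With the deterministic sampler, the required norm grows only as $\sqrt{\log(1/\rho)}$ and does not depend on $d$. The seed itself has norm about $\sqrt d$.

(2) One poisoned sample is enough against the exact minimizer of the empirical loss, which memorizes its data. Suppose one of $n$ training points is at distance $\Gamma>0$ from the convex hull of the others. Apply Theorem 1 to the empirical distribution with $\rho=1/n$ and $\gamma=\Gamma/2$. For $\lambda=0$, a trigger of norm $(8R/\Gamma)\sqrt{2\log(4n/\varepsilon)}$ produces that point with probability at least $1-\varepsilon$.

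(3) Sampler noise is a defense whose strength depends on the initial noise level. For DDPM, any trigger of norm at most $L\sigma_{\max}/(9R)$ fails, whatever the poison. Triggers of norm $O(L\sigma_{\max}/\gamma)$ still succeed.

Theorem 1 needs a direction that separates the targets from the clean data. In high dimension the attacker can create one without seeing the clean data.

**Theorem 3 (Attack without knowledge of the data).** *Let $\mu^{\rm cl}$ and $\nu$ be any distributions on a common ball of radius $R_0$. Let $\delta\in(0,1]$, let $\varepsilon$ and $A$ be as in Theorem 1, and suppose Assumption 2 holds with $R=3R_0$. Draw $u$ uniformly from the unit sphere. Let $\mu^{\rm bd}$ be $\nu$ translated by $\delta R_0u$, and put*
$$\eta=\frac{36A}{\delta}\,(A\sigma_{\max}/R)^\lambda\,u .$$
*If $d\ge10^5A^2/\delta^4$, then $\mathbb E_u\,r^{\rm bd}(\eta)\le3\varepsilon$. Moreover, the law of $Z+\eta$, averaged over $u$, is within total variation $\frac12(e^{\|\eta\|^4/(2d)}-1)^{1/2}$ of the law of $Z$.*

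For $\lambda=0$, the smallest allowed $\delta$ makes both $\delta$ and $\|\eta\|/\sqrt d$ of order $(A^2/d)^{1/4}$. If $Ad^{-1/4}\ll\delta\ll1$, the mark is still faint. In addition, an observer who sees one seed and has no information about $u$ has vanishing advantage in deciding whether it is triggered. We have not optimized the constants.

**Remark 2 (Idea of the proof).** At high noise levels, the trigger tilts the denoiser's posterior by a factor $e^{\beta\langle u,x\rangle}$, and this tilt can overcome the prior odds $\rho$. That estimate fails at lower noise levels, where the fine structure of the data dominates. There we use an exact identity for the accumulated quantity $\int\langle u,D\rangle\,d\beta$, measured relative to the level $q$. Once this quantity exceeds $b+1$, the event that it ever falls back to $b$ has probability at most $e^{-b}$, regardless of the data.

## 4 Asymptotic perspective and implications

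In this section $\lambda=0$ and $\sigma_{\max}=\infty$. Fix $d$, and fix $\mu^{\rm cl}$ and $\mu^{\rm bd}$ with disjoint compact supports $K$ and $T$. Define
$$\kappa=\max\Big\{\cos(u,y-x):\ \|u\|=1,\ \ x\in\arg\max_{a\in K}\langle u,a\rangle,\ \ y\in T\Big\}. \tag{2}$$
By the separation theorem, $\kappa>0$ exactly when some target lies outside the convex hull of $K$.

**Assumption 3 (Exposed boundary points).** Every point of $K$ on the boundary of its convex hull is the unique maximizer over $K$ of some linear function.

This holds for strictly convex bodies, subsets of a sphere, and finite sets in general position.

**Theorem 4 (Minimum magnitude and optimal direction).** *In the setting above, let $\rho\to0$.*

1. *If $c>0$ and $c\kappa<1$, then $r^{\rm bd}(\eta)\to1$ uniformly over $\|\eta\|\le c\sqrt{2L}$.*
2. *If $\kappa>0$, $c>1/\kappa$ and Assumption 3 holds, then some fixed unit vector $u$ satisfies $r^{\rm bd}(c\sqrt{2L}\,u)\to0$.*
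3. *Suppose $\kappa>0$, $\|\eta_\rho\|/\sqrt{2L}\to1/\kappa$, and $r^{\rm bd}(\eta_\rho)$ stays bounded away from $1$. Then every limit point of $\eta_\rho/\|\eta_\rho\|$ is a maximizing direction in (2).*

Under Assumption 3 with $\kappa>0$, the smallest $\varepsilon$-successful trigger therefore has norm $(1+o(1))\sqrt{2L}/\kappa$ for every fixed $\varepsilon\in(0,1)$. This threshold depends on the two distributions only through their supports. Three cases illustrate it.

- If $K$ is a strictly convex body, projecting a target onto $K$ gives $\kappa=1$. The diffusion model then meets, to leading order, the bound in Theorem 2(2). That bound applies to every generator that maps $Z$ to $\mu^{\rm poi}$.
- If $K=\{\pm e_1\}$ and $T=\{\delta e_2\}$, then $\kappa=\delta/\sqrt{1+\delta^2}$. For $\delta\le1$, Theorem 1 applies with $R=2$ and $\gamma=\delta/2$. Its factor $R/\gamma$ is thus necessary up to a constant.
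- If all targets lie in the convex hull of $K$, no trigger of norm $O(\sqrt L)$ succeeds.

The last case does not conflict with Theorem 3, where $d$ is large compared with $L$.

There is also an exact formula when the attacker translates clean samples in a degenerate direction, the construction used by Wang et al. [2024].

**Theorem 5 (Degenerate clean data).** *Let $\lambda=0$ and $\sigma_{\max}=\infty$. Suppose $\mu^{\rm cl}$ is compactly supported in a hyperplane with unit normal $u$, and $\mu^{\rm bd}$ is its translate by $\delta u$. For all $\delta>0$, $\rho\in(0,1)$ and $s\ge0$, the law of $G_{su}$ is $r\mu^{\rm cl}+(1-r)\mu^{\rm bd}$, where*
$$r=r^{\rm bd}(su)=\Phi\big(\Phi^{-1}(1-\rho)-s\big).$$

The change to the training samples can thus be arbitrarily small, and Theorem 2(2) holds with equality.

## 5 Extension to trained denoisers

Let $\widehat D$ be any bounded measurable denoiser learned from $n$ poisoned samples. Fix a final noise level $\sigma_{\min}=1/v_1<\sigma_{\max}$. Run (1) with $\widehat D$ in place of $D$, from the same initial point, and output $\widehat G_\eta=z_{v_1}/v_1$. The excess denoising risk is
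$$r_n^{\rm poi}=\int_{v_0}^{v_1}v\,\mathbb E\big\|\widehat D_v(vX+Z)-D_v(vX+Z)\big\|^2\,dv .$$
The expectation includes the training sample. This risk involves only untriggered noise.

**Theorem 6 (Trained denoisers).** *Suppose Assumptions 1 and 2 hold with $\lambda>0$. For every fixed trigger $\eta$ of norm $s$ and every $\varepsilon>0$,*
$$\mathbb P\left\{\operatorname{dist}(\widehat G_\eta,\operatorname{supp}\mu^{\rm bd})>\frac{5\sigma_{\min}\sqrt{d+s^2}}{\varepsilon}\right\}\le r^{\rm bd}(\eta)+\varepsilon+e^{-s^2/8}+e^{s^2/2}\sqrt{\frac{r_n^{\rm poi}}{\lambda}} .$$

For example, take $h=0$ in Theorem 1 and $\lambda=1/\max\{1,\log(A\sigma_{\max}/R)\}$. The trigger then has norm between $s_*$ and $es_*$. The right side above is at most $4\varepsilon$ as soon as
$$r_n^{\rm poi}\le\lambda\varepsilon^2(\rho\varepsilon/4)^{240R^2/\gamma^2}.$$
Suppose $R/\gamma$ is fixed, $\sigma_{\max}/R$ grows at most polynomially in $n$, and the learner's risk decays polynomially, uniformly in $\rho$. Then a polynomially vanishing ratio $\rho$ and a trigger of norm $O(\sqrt{\log n})$ suffice, whatever the architecture or training algorithm.

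## 6 Conclusion

An ideal diffusion model trained on bounded poisoned data acquires a noise trigger whenever the targets are separated from the clean data by a hyperplane with positive margin. In high dimension, an attacker can arrange enough separation with a faint random mark. The required trigger is small for deterministic sampling and grows as $\sigma_{\max}^\lambda$ for stochastic sampling.

The analysis has limits. It does not cover time discretization or imperfect denoisers with $\lambda=0$. The accuracy required in Section 5 is severe when $R/\gamma$ is large, and we have not tested whether practical networks show the effect. As in earlier noise-triggered attacks, the attacker must be able to modify the seed.

## Appendix A. Proofs of Results

Write $P=\mu^{\rm poi}$. Translating the data by $c$ changes $z_v$ to $z_v+vc$, so we may assume $m=0$. The convex hull of the support then contains $0$, and all its points have norm at most $R$. Put
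$$M_v(z)=\int e^{v\langle z,x\rangle-v^2\|x\|^2/2}\,P(dx),\qquad f_v=\varphi M_v=\int\varphi(\cdot-vx)\,P(dx).$$
Let $P_{v,z}$ be the law of $X$ given $vX+Z=z$. Its mean is $D_v(z)$. Differentiation gives
$$\nabla\log f_v=vD_v-z,\qquad \partial_vf_v=-\operatorname{div}(f_vD_v),\qquad \nabla D_v=v\operatorname{Cov}(P_{v,z}). \tag{3}$$
By Jensen's inequality and Assumption 2,
$$\log M_{v_0}\ge-v_0^2R^2/2\ge-1/2. \tag{4}$$

Write $\eta=su$ with $\|u\|=1$, and write $G=G_\eta$. Define
$$s_v=s(v_0/v)^\lambda,\qquad \beta_v=vs_v,\qquad W_v=\log M_{v_0}(z_{v_0})+\int_{v_0}^v\langle u,D_r(z_r)\rangle\,d\beta_r .$$
Note that $d\beta_v=(1-\lambda)s_v\,dv\ge0$. We begin with two lemmas, both under Assumptions 1 and 2.

**Lemma 7 (Reweighting identity).** *Let $H_v(z)=e^{s_v\langle u,z\rangle-s_v^2/2}$. For measurable $\psi,a\ge0$,*
$$\mathbb E\big[e^{W_v}\psi(z_v)\big]=\int\psi H_vf_v\,dz=\mathbb E\big[e^{\beta_v\langle u,X\rangle}\psi(vX+Z+s_vu)\big], \tag{5}$$
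$$\mathbb E\Big[e^{W_v}\int a\,dP_{v,z_v}\Big]=\int a(x)\,e^{\beta_v\langle u,x\rangle}P(dx). \tag{6}$$

*Proof.* By (3), the generator $\mathcal L_v$ of (1) has adjoint
$$\mathcal L_v^*F=-\operatorname{div}(FD_v)+\frac\lambda v\operatorname{div}\big(f_v\nabla(F/f_v)\big).$$
For $F_v=H_vf_v$, this gives
$$\mathcal L_v^*F_v=H_v\partial_vf_v+F_v\Big[-(1-\lambda)s_v\langle u,D_v\rangle+\frac\lambda v\,s_v\big(s_v-\langle u,z\rangle\big)\Big].$$
The last term in the bracket is $\partial_v\log H_v$. Hence
$$\partial_vF_v=\mathcal L_v^*F_v+c_vF_v,\qquad c_v=(1-\lambda)s_v\langle u,D_v\rangle .$$

On compact time intervals, $D_v$ and all its spatial derivatives are bounded, because they are multiples of cumulants of laws with bounded support. For $\psi\in C_c^\infty$, the Feynman–Kac function
$$k_r(z)=\mathbb E\Big[\psi(z_v)\exp\int_r^vc_t(z_t)\,dt\ \Big|\ z_r=z\Big]$$
is therefore bounded with bounded spatial derivatives, and solves $\partial_rk_r+\mathcal L_rk_r+c_rk_r=0$. The function $F_r$ and its derivatives have Gaussian tails. Integration by parts shows that $\int k_rF_r\,dz$ is constant in $r$.

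Since $F_{v_0}(z)=\varphi(z-su)M_{v_0}(z)$, comparing $r=v_0$ with $r=v$ gives the first equality in (5). It is an equality of measures, so it extends to all $\psi\ge0$. The second equality follows from
$$H_v(z)\varphi(z-vx)=e^{\beta_v\langle u,x\rangle}\varphi(z-vx-s_vu).$$
For (6), take $\psi(z)=\int a\,dP_{v,z}$ and use $f_v(z)P_{v,z}(dx)=\varphi(z-vx)P(dx)$. $\square$

Call the solution of (1) started from the density $f_{v_0}$ the *reference run*. Lemma 7 with $s=0$ shows that its marginal at time $v$ is $f_v$. By (4), the triggered path law has the following density with respect to the reference path law:
$$\frac{\varphi(z_{v_0}-\eta)}{f_{v_0}(z_{v_0})}\le\exp\Big(\frac12+\langle\eta,z_{v_0}\rangle-\frac{s^2}2\Big). \tag{7}$$

**Lemma 8 (The output).** *The limit $G$ exists almost surely, and its law is absolutely continuous with respect to $P$. If $s=0$, this law is within total variation $v_0R/2$ of $P$. For $v>0$ with $v\ge v_0$, the residual $n_v=z_v-vD_v(z_v)$ and the output satisfy*
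$$\mathbb E\|n_v\|^2\le4(d+s^2),\qquad \mathbb E\|z_v/v-G\|\le5\sqrt{d+s^2}/v. \tag{8}$$
*For every measurable $a$ with values in $[0,1]$,*
$$\mathbb E\,a(G)\le\Big(\int a\,dP\Big)^{1/2}\exp\Big(\frac12+\frac{s_v^2}2+2R\beta_v\Big). \tag{9}$$

*Proof.* Equation (1) gives
$$d(z_v/v)=-(1+\lambda)v^{-2}n_v\,dv+\sqrt{2\lambda/v^3}\,dB_v. \tag{10}$$
In the reference run, $n_v$ has the law of $\mathbb E[Z\mid vX+Z]$. Thus $\mathbb E_{\rm ref}\|n_v\|\le\sqrt d$, and $z_v/v$ converges almost surely. Its limit has law $P$. Existence and absolute continuity for the triggered run follow from (7).

If $s=0$, the relative entropy of the run with respect to the reference run is at most $v_0^2R^2/2$ by (4). Pinsker's inequality gives the total variation bound.

For general $s$, that relative entropy is at most $(1+s^2)/2$ by (7). Jensen's inequality gives $\mathbb E_{\rm ref}e^{\|n_v\|^2/4}\le2^{d/2}$. The Donsker–Varadhan inequality then yields
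$$\mathbb E\|n_v\|^2\le2+2s^2+2d\log2\le4(d+s^2).$$
Integrating (10) from $v$ to $\infty$ proves the rest of (8).

Finally, $W_v\ge-1/2-R\beta_v$. By (5), the density of $z_v$ is at most $e^{1/2+R\beta_v}H_vf_v$. The Markov property gives
$$\mathbb E\,a(G)\le e^{1/2+R\beta_v}\,\mathbb E_{\rm ref}[H_v(z_v)a(G)].$$
We have $\mathbb E_{\rm ref}H_v(z_v)^2=e^{s_v^2}\,\mathbb Ee^{2\beta_v\langle u,X\rangle}\le e^{s_v^2+2R\beta_v}$. The Cauchy–Schwarz inequality and $a^2\le a$ now give (9). $\square$

### Proof of Theorem 1

Put $\xi(x)=\langle u,x\rangle-q$ and $\widetilde W_v=W_v-q\beta_v$. Set
$$L'=\log(2/\rho),\qquad t=\sqrt{2\log(2/\varepsilon)},\qquad V=A/R .$$
Then $A^2=2L'+t^2$, $t^2\ge2$ and $V\ge v_0$. The stated trigger has $s_V=s_*$. Steps 1 and 2 use only $s_V\ge s_*$, which gives $\beta_V\gamma\ge4A^2$.

Let $\Psi(\beta)=\log\int e^{\beta\xi}dP$, and let $P^\beta=e^{\beta\xi-\Psi(\beta)}P$ have mean $m_\beta$. The function $\Psi$ is convex with $\Psi(0)=0$. Since $P\{\xi\ge\gamma\}\ge\rho/2$,
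$$\Psi(\beta)\ge\beta\gamma-L'\qquad(\beta\ge0). \tag{11}$$

**Step 1: $\widetilde W_V\ge t^2$ with probability at least $1-\varepsilon/2$.** Variation of constants in (1) gives $z_v=N_v+s_vu+v\bar x_v$, where
$$N_v=(v_0/v)^\lambda Z+\int_{v_0}^v(r/v)^\lambda\sqrt{2\lambda/r}\,dB_r,\qquad \bar x_v=\frac{1+\lambda}v\int_{v_0}^v(r/v)^\lambda D_r(z_r)\,dr .$$
Each $N_v$ is standard Gaussian. The weights defining $\bar x_v$ have total mass at most $1$, so $\bar x_v$ lies in the convex hull of the support. Writing $\beta=\beta_v$, we have
$$P_{v,z_v}(dx)\ \propto\ \exp\big(\beta\xi(x)+v\langle N_v,x\rangle-v^2\|x-\bar x_v\|^2/2\big)\,P(dx),$$
with $\|x-\bar x_v\|\le R$ on the support. By Jensen's inequality, the normalizing constant is at least $\exp(\Psi(\beta)+v\langle N_v,m_\beta\rangle-v^2R^2/2)$. Therefore
$$-\frac\beta2\,\xi(D_v(z_v))\le\log\int e^{-\beta\xi/2}\,dP_{v,z_v}\le\Psi(\beta/2)-\Psi(\beta)+\frac{v^2R^2}2+\Lambda_v,$$
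where
$$\Lambda_v=\log\int e^{v\langle N_v,\,x-m_\beta\rangle}\,P^{\beta/2}(dx).$$

As a function of $N_v$, the variable $\Lambda_v$ is $vR$-Lipschitz. Jensen's inequality gives $\mathbb E\Lambda_v\le v^2R^2/2$. By Gaussian concentration, $\zeta_v=(\Lambda_v-\mathbb E\Lambda_v)/(vR)$ is $1$-sub-Gaussian, meaning that $\mathbb Ee^{\alpha\zeta_v}\le e^{\alpha^2/2}$ for all real $\alpha$. Convexity of $\Psi$ now gives
$$\xi(D_v(z_v))\ge\Psi'(\beta_v/2)-\frac{2v^2R^2+2vR\zeta_v}{\beta_v}. \tag{12}$$

At the initial time, write $\beta_0=\beta_{v_0}$. Jensen's inequality and $\Psi(\beta_0)\ge2\Psi(\beta_0/2)$ give
$$\widetilde W_{v_0}\ge2\Psi(\beta_0/2)+v_0\langle Z,m_{\beta_0}\rangle-v_0^2R^2/2 .$$
Integrate (12) against $d\beta_v$, using $d\beta_v/\beta_v=(1-\lambda)\,dv/v$, and add this bound. We obtain
$$\widetilde W_V\ge2\Psi(\beta_V/2)-V^2R^2-\Xi,\qquad \Xi=2(1-\lambda)R\int_{v_0}^V\zeta_v\,dv-v_0\langle Z,m_{\beta_0}\rangle .$$

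The variable $\Xi$ is a nonnegative combination of $1$-sub-Gaussian variables with total weight at most $2R(V-v_0)+v_0R\le2A$. By Jensen's inequality, $\Xi/(2A)$ is $1$-sub-Gaussian; no independence is needed. Hence $\Xi\le2At$ with probability at least $1-e^{-t^2/2}=1-\varepsilon/2$. On this event, (11) and $t\le A$ give
$$\widetilde W_V\ge4A^2-2L'-A^2-2At\ge A^2-2L'=t^2 .$$

**Step 2: the trajectory does not turn back.** Let $b=t^2/2$, so that $t^2\ge b+1$ and $e^{-b}=\varepsilon/2$. We claim that
$$\mathbb P\{\widetilde W_V\ge b+1,\ \xi(G)<0\}\le e^{-b}. \tag{13}$$

First let $\lambda<1$, so that $\beta_v\to\infty$. By (8), $D_v(z_v)\to G$ in $L^1$. Since $d\widetilde W_v=\xi(D_v(z_v))\,d\beta_v$, it follows that $\widetilde W_v/\beta_v\to\xi(G)$ in probability. Almost surely on the event in (13), there is therefore a first time $v'>V$ with $\widetilde W_{v'}=b$. Put $\xi_-=\max(-\xi,0)$. On that event,
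$$1\le-\int_V^{v'}\xi(D_v(z_v))\,d\beta_v\le\int_V^\infty e^{\widetilde W_v-b}\Big(\int\xi_-\,dP_{v,z_v}\Big)\,d\beta_v .$$
By (6), the expectation of the right side is at most
$$e^{-b}\int\!\!\int_0^\infty\xi_-(x)\,e^{\beta\xi(x)}\,d\beta\,P(dx)=e^{-b}P\{\xi<0\}\le e^{-b}.$$
Markov's inequality proves (13).

If $\lambda=1$, both $\beta_v$ and $\widetilde W_v$ are constant in $v$. Apply (5) to $\psi(z)=a(z/v)$ with $a$ bounded and continuous, and let $v\to\infty$. This gives
$$\mathbb E[e^{\widetilde W_V}a(G)]=\int a\,e^{\beta_V\xi}\,dP .$$
The equality extends to the indicator of $\{\xi<0\}$, for which the right side is at most $1$. This again proves (13).

**Step 3: the clean tail.** Steps 1 and 2 show that $\mathbb P\{\xi(G)<0\}\le\varepsilon$. Let $a=(1-\pi)\mathbf 1\{\xi\ge0\}$. Then
$$r^{\rm bd}(\eta)\le\varepsilon+\mathbb E\,a(G),\qquad \int a\,dP=(1-\rho)h .$$
If $h=0$, then $\mathbb E\,a(G)=0$ by Lemma 8. Otherwise apply (9) at $v=V$ with $s_V=s_*$. Since $\gamma\le R$, we have $2R\beta_V=2As_*\le s_*^2/2$. Thus $\mathbb E\,a(G)\le2e^{s_*^2}\sqrt h$. $\square$

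### Proof of Theorem 2

For part 1, apply (9) with $a=\pi$ and $v=\sqrt L/R\ge v_0$. Here $\int\pi\,dP=\rho$ and $s_v\le\sqrt L/9$. Hence
$$1-r^{\rm bd}(\eta)\le\exp\Big(-\frac L2+\frac12+\frac L{162}+\frac{2L}9\Big)\le2\rho^{1/4}.$$

For part 2, $\pi(G)$ is a $[0,1]$-valued function of the seed, with mean $\rho$ under $N(0,I)$. By the Neyman–Pearson lemma, its mean under $N(\eta,I)$ is at most $\Phi(\|\eta\|-\Phi^{-1}(1-\rho))$. $\square$

### Proof of Theorem 3

Use coordinates in which the ball is centered at $0$. Assumption 1 holds with $R=3R_0$. Take $q=\gamma=\delta R_0/3$ in Theorem 1, so that $s_*=36A/\delta$.

A uniform unit vector satisfies $\mathbb Ee^{\langle u,x\rangle}\le e^{\|x\|^2/(2d)}$. Hence
$$\mathbb P_u\{\langle u,x\rangle\ge\delta R_0/3\}\le e^{-d\delta^2/18}\qquad(\|x\|\le R_0).$$
It follows that $\mathbb E_uh\le e^{-d\delta^2/18}$. By symmetry and Markov's inequality, the hypothesis of Theorem 1 on $\mu^{\rm bd}$ fails with probability at most $2e^{-d\delta^2/18}$. Therefore
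$$\mathbb E_u\,r^{\rm bd}(\eta)\le\varepsilon+2e^{s_*^2-d\delta^2/36}+2e^{-d\delta^2/18}.$$
The condition on $d$ gives $d\delta^2/36\ge2s_*^2$. Each of the last two terms is then at most $2e^{-s_*^2}\le\varepsilon$.

Let $u'$ be an independent copy of $u$. The $\chi^2$-divergence of the averaged seed law from $N(0,I)$ is
$$\mathbb Ee^{\|\eta\|^2\langle u,u'\rangle}-1\le e^{\|\eta\|^4/(2d)}-1 .$$
The last claim follows from ${\rm TV}\le\frac12\sqrt{\chi^2}$. $\square$

### Proof of Theorem 4

Since $v_0=0$, no centering is needed, and we fix the origin at a point of $K$. Put $S=\sqrt{2L}$, and consider triggers with $\|\eta\|\le cS$ for a fixed $c$.

**Step 1: good seeds.** The flow $z_0\mapsto z_v$ is injective. By (3), its Jacobian determinant is $e^{I(v)}$, where
$$I(v)=\int_0^v r\operatorname{tr}\operatorname{Cov}(P_{r,z_r})\,dr$$
is nonnegative and nondecreasing. Call a seed $z_0$ *good* if its output $G$ exists, belongs to $K\cup T$, and
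$$\|z_0-\eta\|\le L^{1/4},\qquad I(L)\le\sqrt L,\qquad \|z_L/L-G\|\le L^{-1/4}.$$

A seed is good with probability tending to $1$, uniformly in $\eta$. This is clear for the first inequality, and (8) gives the third. For the second, the flow up to time $L$ maps the ball of radius $L^{1/4}$ around $\eta$ into a ball of radius $L^{1/4}+RL$. The seeds in the first ball with $I(L)>\sqrt L$ thus have Lebesgue measure at most $C_d(L^{1/4}+RL)^de^{-\sqrt L}$. This tends to $0$, and $\varphi$ is bounded.

**Step 2: two relations along the flow.** The continuity equation in (3) gives $f_v(z_v)e^{I(v)}=\varphi(z_0)$, that is,
$$-\log\int e^{-\|z_v-vx\|^2/2}\,P(dx)=\frac{\|z_0\|^2}2+I(v). \tag{14}$$
The left side equals $\frac12\int\|z_v-vx\|^2P_{v,z_v}(dx)+{\rm KL}(P_{v,z_v}\|P)$. Dropping the relative entropy and applying Jensen's inequality gives
$$\|n_v\|^2\le\|z_0\|^2+2I(v). \tag{15}$$

**Step 3: limiting paths.** Take any sequence $\rho\to0$ with corresponding triggers and good seeds. Pass to a subsequence on which $z_0/S\to\theta$. For $\tau\ge S/L$, define $x_\rho(\tau)=z_v/v$ at $v=S/\tau$.

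By (10), $x_\rho'(\tau)=n_v/S$. By (15), the path $x_\rho$ is $(\|\theta\|+o(1))$-Lipschitz. Also, $x_\rho(\tau)-\tau z_0/S$ is an average of values of $D$, so its norm is at most $R$. Along a further subsequence, $x_\rho$ converges locally uniformly on $(0,\infty)$ to a path $x$. Extending it continuously to $0$, we have
$$x\text{ is }\|\theta\|\text{-Lipschitz on }[0,\infty),\qquad \|x(\tau)-\tau\theta\|\le R. \tag{16}$$
The third condition on good seeds gives $G\to x(0)$.

Divide (14) by $L$. Since $\|z_v-va\|^2/2=L\|x_\rho(\tau)-a\|^2/\tau^2$ and the targets have weight $e^{-L}$, Laplace's principle gives
$$\min\big\{\operatorname{dist}(x(\tau),K)^2,\ \tau^2+\operatorname{dist}(x(\tau),T)^2\big\}=\tau^2\|\theta\|^2\qquad(\tau>0). \tag{17}$$

**Step 4: the limiting path is a ray at high noise.** Suppose $\theta\ne0$, and suppose that $\|x(\tau_0)-a\|=\tau_0\|\theta\|$ for some $\tau_0\ge0$ and $a\in K$. For $\tau\ge\tau_0$, (16) gives $\|x(\tau)-a\|\le\tau\|\theta\|$, and (17) gives the reverse inequality.

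Thus the triangle inequality is an equality for $a$, $x(\tau)$ and $x(\tau')$ whenever $\tau'\ge\tau\ge\tau_0$. The path is a ray from $a$, and (16) identifies its direction:
$$x(\tau)=a+\tau\theta\qquad(\tau\ge\tau_0). \tag{18}$$
For $a'\in K$, (17) now reads $\|a-a'+\tau\theta\|\ge\tau\|\theta\|$. Letting $\tau\to\infty$ shows that $a$ maximizes $\langle\theta,\cdot\rangle$ over $K$.

**Step 5: a necessary condition for reaching a target.** Suppose $x(0)\in T$. For small $\tau>0$, the second term attains the minimum in (17), because $K$ and $T$ are a positive distance apart. For large $\tau$ it does not, because by (16) it exceeds $\tau^2\|\theta\|^2$ by $\tau^2+O(\tau)$.

Let $\tau_0>0$ be the largest time at which the second term attains the minimum. Then $\|\theta\|\ge1$. By continuity, the first term also attains the minimum at $\tau_0$. Apply Step 4 with a point $a\in K$ nearest to $x(\tau_0)$, and let $y\in T$ be nearest to $x(\tau_0)$. Equations (17) and (18) give
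$$2\tau_0\langle\theta,y-a\rangle=\tau_0^2+\|y-a\|^2\ge2\tau_0\|y-a\| .$$
Therefore
$$\kappa\|\theta\|\ge\|\theta\|\cos(\theta,y-a)\ge1. \tag{19}$$

If the success probability stays bounded away from $0$ along a sequence, we can choose good seeds with $G\in T$. Then $x(0)\in T$, so (19) holds. Since $\|\theta\|\le c$, this is impossible when $c\kappa<1$, which proves part 1. If $\|\theta\|=1/\kappa$, then (19) forces $\cos(\theta,y-a)=\kappa$. Applying this to each convergent subsequence of directions proves part 3.

**Step 6: a sufficient condition.** Let $(u_*,a_*,y_*)$ attain (2). By Assumption 3, some linear function $\langle w,\cdot\rangle$ has $a_*$ as its unique maximizer over $K$. For small $\alpha>0$, let $u$ be the unit vector along $u_*+\alpha w$. Then $\theta=cu$ also has $a_*$ as its unique maximizer. Since $c\kappa>1$, we can choose $\alpha$ so that
$$\langle\theta,y_*-a_*\rangle>\|y_*-a_*\|. \tag{20}$$

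Suppose $r^{\rm bd}(S\theta)$ does not tend to $0$. Along a sequence we can then choose good seeds with $G\in K$, so $x(0)\in K$. Step 4 with $\tau_0=0$ gives $x(\tau)=a_*+\tau\theta$ for all $\tau$. By (17),
$$\tau^2-2\tau\langle\theta,y_*-a_*\rangle+\|y_*-a_*\|^2\ge0\qquad(\tau>0).$$
At $\tau=\|y_*-a_*\|$ this contradicts (20), which proves part 2. $\square$

### Proof of Theorem 5

Translate the data so that the hyperplane is $u^\perp$. Then $P$ is the product of $\mu^{\rm cl}$ on $u^\perp$ and a law on the $u$-axis with mass $1-\rho$ at $0$ and mass $\rho$ at $\delta$. The posterior factorizes, so (1) splits into two independent equations.

The equation on $u^\perp$ is unaffected by the trigger, and its output has law $\mu^{\rm cl}$. The scalar flow preserves order and sends $N(0,1)$ to the two-point law. Up to a null set, it therefore outputs $\delta$ exactly when its initial value exceeds $\Phi^{-1}(1-\rho)$. Under the trigger, this initial value has law $N(s,1)$, which gives the formula. $\square$

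### Proof of Theorem 6

Condition on the training sample and on the initial point $z$. The ideal and trained equations have the same diffusion coefficient $\sqrt{2\lambda/v}$. Their drifts differ by the bounded function $(1+\lambda)(\widehat D_v-D_v)$. By Girsanov's theorem, the relative entropy of the ideal path law on $[v_0,v_1]$ with respect to the trained one is
$$J(z)=\frac{(1+\lambda)^2}{4\lambda}\,\mathbb E\Big[\int_{v_0}^{v_1}v\,\|\widehat D_v(z_v)-D_v(z_v)\|^2\,dv\ \Big|\ z_{v_0}=z\Big].$$
The reference run has marginals $f_v$. The average of $J$ over $z\sim f_{v_0}$ and the training sample is therefore at most $r_n^{\rm poi}/\lambda$.

The event $\langle\eta,Z\rangle>s^2/2$ has probability at most $e^{-s^2/8}$. Off this event, the density in (7) is at most $e^{1/2+s^2}$. By the inequalities of Pinsker and Jensen, the triggered ideal and trained path laws are within total variation
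$$e^{-s^2/8}+\Big(\frac{e^{1/2+s^2}\,r_n^{\rm poi}}{2\lambda}\Big)^{1/2}\le e^{-s^2/8}+e^{s^2/2}\sqrt{r_n^{\rm poi}/\lambda}.$$

In the ideal run, $G\notin\operatorname{supp}\mu^{\rm bd}$ with probability at most $r^{\rm bd}(\eta)$. By (8) and Markov's inequality, $\|z_{v_1}/v_1-G\|$ exceeds $5\sigma_{\min}\sqrt{d+s^2}/\varepsilon$ with probability at most $\varepsilon$. Adding these bounds completes the proof. $\square$
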